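\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\s}{\mathcal{S}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\spn}{\operatorname{sp}}
\newcommand{\logit}{\operatorname{logit}}
\newcommand{\mean}{\operatorname{mean}}

\title{The Last Policy of Mirror Descent Modified Policy Iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mirror Descent Modified Policy Iteration (MD-MPI) penalizes each greedy step with a Bregman divergence to the previous policy. Under bounded errors, its average loss obeys the bound that unregularized dynamic programming gives for the last policy. We ask what guarantee the last policy of MD-MPI retains. For the Kullback-Leibler divergence and unregularized evaluation, we compute its worst-case asymptotic loss exactly. With $A$ actions and discount factor $\gamma$, the usual factor $(1-\gamma)^{-2}$ becomes $(A-1)/(1-\gamma A)$, whatever the strength of the penalty. When $\gamma\geq 1/A$, arbitrarily small errors can bring the algorithm back near the worst policy infinitely often. This degradation is slow: for every Bregman divergence, the loss at iteration $K$ exceeds the classical bound by at most a multiple of $\ln K$, whose best coefficient we determine. Bounded divergences, or a two-sided control of the greedy errors, restore a guarantee that is uniform in time.
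\end{abstract}

\section{Introduction}

Penalizing the change between consecutive policies is a common way to stabilize reinforcement learning. Trust Region Policy Optimization (TRPO)~\citep{trpo}, Maximum a Posteriori Policy Optimization (MPO)~\citep{mpo} and Dynamic Policy Programming~\citep{dpp} all use a Kullback-Leibler (KL) divergence for this purpose. \citet{geist} gathered variants of these algorithms into one scheme, Mirror Descent Modified Policy Iteration (MD-MPI), and analyzed it with evaluation errors of size $\epsilon$ and greedy errors of size $\epsilon'$. They showed that its average loss is asymptotically at most
\begin{equation}\label{eq:B}
B=\frac{2\gamma\epsilon+\epsilon'}{(1-\gamma)^2}.
\end{equation}
Without regularization, the same quantity bounds the asymptotic loss of the last policy~\citep{bt,ampi}.

It is tempting to attribute the difference between these statements to the proof technique. Indeed, without errors, the last policy has since been shown to converge as fast as the average loss~\citep{xiao,liu}. We ask what happens when errors persist: \emph{can the regularization destroy a guarantee that the last policy had without it, and by how much?} We show that the KL divergence destroys it entirely as soon as $\gamma A\geq1$, where $A$ is the number of actions. Below this threshold, we give the exact worst case for unregularized evaluation. We then prove a last-policy bound for every divergence and every depth of evaluation. It adds to $B$ a term $\kappa\ln K$ at iteration $K$, and the coefficient $\kappa$ cannot be improved.

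As far as we know, earlier last-policy bounds with errors assume exact greedy steps, a vanishing penalty, an additional regularizer or forced exploration. We compare with them in Secs.~\ref{sec:rel1} and~\ref{sec:rel2}. Sec.~\ref{sec:bg} recalls the scheme, Sec.~\ref{sec:asym} studies its asymptotic loss, and Sec.~\ref{sec:finite} its loss after finitely many iterations. The appendix contains the proofs.

\section{Background}\label{sec:bg}

The simplex over a finite set $X$ is $\Delta_X$. Inequalities between vectors, and sums of a vector and a scalar, are component-wise. Norms are supremum norms. We write $\spn(y)=\max y-\min y$ and $y_+=\max(y,0)$.

\subsection{MDPs and regularizers}

A Markov Decision Process (MDP) has a set $\s$ of $S<\infty$ states, a set $\A$ of $2\leq A<\infty$ actions, a transition kernel, rewards $r(s,a)\in[0,1]$ and a discount factor $\gamma\in(0,1)$. A function $v\in\R^\s$ defines $q(s,a)=r(s,a)+\gamma\E_{s'|s,a}[v(s')]$, which carries the same indices as $v$. The Bellman operator of a policy $\pi$ is $T_\pi v=\langle\pi,q\rangle=r_\pi+\gamma P_\pi v$, where the dot product is over actions. Its fixed point is $v_\pi$. We fix an optimal policy $\pi_*$, of value $v_*$.

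The regularizer $\Omega:\Delta_\A\to\R$ is continuous, strongly convex, and differentiable on the relative interior of $\Delta_\A$. It is applied state-wise, and its gradient is defined up to an additive constant. Its Bregman divergence and its conjugate are
\[
D(\pi\|\pi')=\Omega(\pi)-\Omega(\pi')-\langle\nabla\Omega(\pi'),\pi-\pi'\rangle,
\qquad
\Omega^*(\theta)=\max_{\pi\in\Delta_\A}\langle\pi,\theta\rangle-\Omega(\pi).
\]
The maximum is attained at $\nabla\Omega^*(\theta)$. We call $\Omega$ \emph{steep} if this distribution has full support for every $\theta$. The main example is the \emph{KL case}, $\Omega(\pi)=\lambda\sum_a\pi(a)\ln\pi(a)$ with $\lambda>0$. Then $D$ is $\lambda$ times the KL divergence and $\nabla\Omega^*(\theta)\propto\exp(\theta/\lambda)$.

\subsection{MD-MPI with errors}

The exact greedy step maximizes $\langle\pi,q_k\rangle-D(\pi\|\pi_k)$. The evaluation step applies $m\in\{1,2,\dots,\infty\}$ times the operator
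\[
U_kv=T_{\pi_k}v-D(\pi_k\|\pi_{k-1})\quad\text{(type 1)}
\qquad\text{or}\qquad
U_kv=T_{\pi_k}v\quad\text{(type 2)}.
\]
We set $\gamma^\infty=0$. TRPO and MPO are variants of type~2. The following error model is that of \citet[Def.~5]{geist}.

\begin{definition}[Run of MD-MPI]\label{def:run}
A run with errors $(\epsilon,\epsilon')$ is a sequence $(\pi_k,v_k)_{k\geq0}$, with $\Omega$ differentiable at each $\pi_k$, such that
\[
\begin{cases}
\nabla\Omega(\pi_{k+1})=\nabla\Omega(\pi_k)+q_k+\xi_{k+1}\\
v_{k+1}=(U_{k+1})^mv_k+\epsilon_{k+1}
\end{cases}
\]
where $\|\epsilon_k\|\leq\epsilon$, and where the greedy error $\epsilon'_k=\|\langle\pi_k,\xi_k\rangle-\min_a\xi_k(\cdot,a)\|$ is at most $\epsilon'$.
\end{definition}

The vector $-\xi_{k+1}$ is the gradient of the greedy objective at $\pi_{k+1}$. Thus $\epsilon'_{k+1}$ measures the violation of the first-order optimality condition. We use one result from the original analysis.

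\begin{prop}[\citealp{geist}, Lemma~1]\label{prop:key}
For both types, every run and every policy $\pi$ satisfy
\[
T_\pi v_k-U_{k+1}v_k\leq\epsilon'+D(\pi\|\pi_k)-D(\pi\|\pi_{k+1}).
\]
\end{prop}

Adding a constant to $v_0$ adds a constant to each $v_k$, and changes neither the policies nor the errors (see also \citealp{liu}). We therefore assume throughout that $v_0\leq T_{\pi_0}v_0$, which holds for $v_0=0$ and for $v_0=v_{\pi_0}$. The loss is $l_k=v_*-v_{\pi_k}$. Besides $B$, our results involve
\[
\zeta=2\gamma\epsilon+\epsilon',\qquad
\eta=\frac{2\gamma\epsilon}{1-\gamma^m}+\epsilon',\qquad
\kappa=\frac{\zeta}{1-\gamma}\left(\frac1{1-\gamma}-\frac{\gamma}{1-\gamma^m}\right).
\]

\section{Asymptotic Loss of the Last Policy}\label{sec:asym}

Fix $\gamma$, $A$, $\Omega$, $m$, the type and the error levels. The worst-case asymptotic loss is
\[
\Lambda=\sup\ \limsup_{k\to\infty}\|l_k\|,
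\]
where the supremum is over all MDPs and all runs. Trivially, $\Lambda\leq\frac1{1-\gamma}$.

\subsection{How errors accumulate}

If $\xi_k$ is normalized to have minimum zero, it is a bonus whose mean under the new policy is at most $\epsilon'$. Any action can receive a bonus $\epsilon'$, and an unlikely action can receive a much larger one.

Consider a single state whose actions $0,1,\dots,A-1$ have rewards decreasing by steps slightly smaller than $\epsilon'$. A bonus $\epsilon'$ lets action~1 overtake action~0. If it is kept for a long time, action~0 will need a long time to recover. Meanwhile, action~2 is unlikely, so it can be brought close to action~1 at little cost, and then overtake it. The algorithm thus accepts a sequence of small degradations, each compared only with the previous one.

To formalize this, call an MDP \emph{layered} if it has the following structure. It is deterministic and its states are split into levels $0,\dots,N$. States of level $0$ are absorbing, with identical actions. Every other state has a unique optimal action, and all its actions lead to the level just below.

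\begin{definition}[Move]\label{def:move}
Let $\sigma$ be a deterministic policy of a layered MDP. For $e\in\R^\s$, let $v_\sigma^e$ be the fixed point of $v\mapsto(T_\sigma)^mv+e$. A move replaces, at one state $s$ of positive level, the action $a=\sigma(s)$ by an action $a'\neq a$ such that
\[
q_\sigma^e(s,a')-q_\sigma^e(s,a)>-\epsilon'\quad\text{for some $e$ with }\|e\|\leq\epsilon.
\]
The move is strict if $e$ can be chosen to make this difference positive.
\end{definition}

\begin{lemma}\label{lem:moves}
Let $\Omega$ be steep and $\epsilon'>0$. In a layered MDP, let $\sigma$ be obtained from $\pi_*$ by finitely many moves. For both types and from any initialization, there is a run such that $v_\sigma$ is a limit point of $(v_{\pi_k})$. In the KL case, if all moves are strict, one can also have $\epsilon'_k\leq\epsilon'\exp(-\nu k)$ for some $\nu>0$.
\end{lemma}

\subsection{Analysis}

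Suppose that moves can make the successors of a state lose $L$. Each of the $A-1$ changes of action at this state can then give up almost $\eta+\gamma L$, and the last successor contributes another $\gamma L$. This suggests the recursion $L\mapsto(A-1)\eta+\gamma AL$. Our first theorem shows that its fixed point is the worst case. A division by zero is read as $+\infty$.

\begin{theorem}[Worst-case asymptotic loss]\label{th:exact}
Let $\epsilon'>0$, $\epsilon\geq0$ and $1\leq m\leq\infty$.
\begin{enumerate}[(i)]
\item In the KL case, for type~2 and every $\lambda>0$,
\begin{equation}\label{eq:exact}
\Lambda=\min\left\{\frac1{1-\gamma},\ \frac{(A-1)\,\eta}{(1-\gamma A)_+}\right\}.
\end{equation}
\item For every steep $\Omega$ and both types, $\Lambda$ is at least the right-hand side of~\eqref{eq:exact}. In particular, $\Lambda=\frac1{1-\gamma}$ whenever $\gamma A\geq1$.
\item In the KL case, for type~1, $\Lambda\leq(A-1)\eta/(1-\gamma(A+1))_+$.
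\end{enumerate}
\end{theorem}

The condition $\gamma A\geq1$ holds for every $\gamma\geq\frac12$. For such discount factors, neither a stronger penalty nor a smaller positive tolerance improves on the trivial bound, although the average loss of the same runs is asymptotically at most $B$.

The MDP responsible for this behavior depends on the error level. The next result shows that it can be small, and that the greedy errors can vanish very fast.

\begin{theorem}[Size of the bad instances]\label{th:size}
Let $\epsilon'>0$ and $\zeta\leq1$.
\begin{enumerate}[(i)]
\item Let $\Omega$ be steep, let $\gamma A>1$ and let $t\geq1$ be an integer. For both types, there are a deterministic MDP and a run with
\[
S=A\left(t+1+\left\lceil\frac{\ln(2/\zeta)}{\ln(\gamma A)}\right\rceil\right)
\qquad\text{and}\qquad
\limsup_{k\to\infty}\|l_k\|\geq\frac{1-\gamma^t}{1-\gamma}.
\]
\item In the KL case with $\epsilon>0$, the same holds with $2\gamma\epsilon$ in place of $\zeta$, for a run such that $\epsilon'_k\leq\epsilon'\exp(-\nu k)$ for some $\nu>0$.
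\item Conversely, in the KL case and for type~2, every run on every MDP satisfies
\[
\limsup_{k\to\infty}\|l_k\|\leq\frac{SB}{\gamma}\left(\frac{2A}{1-\gamma}\right)^{SA}.
\]
\end{enumerate}
\end{theorem}

Hence, for KL type~2 and fixed $\gamma$ and $A$ with $\gamma A>1$, a constant loss requires $\Theta(\ln\frac1\zeta)$ states. For example, take two actions, $\gamma=0.9$ and $\zeta=10^{-6}$. On an MDP with $96$ states, the average loss is asymptotically at most $10^{-4}$, while the loss can exceed $9$ infinitely often. The largest possible loss is $10$.

\subsection{Related works}\label{sec:rel1}

Without regularization, the bound~\eqref{eq:B} is tight in $\epsilon$~\citep{bt,lesner}, but it does not depend on $S$ or $A$. The behavior above is therefore caused by the regularization. In online learning, \citet{hidden} show that entropic mirror descent is very sensitive to errors in the \emph{value} of the proximal objective, which can make the regret linear. Def.~\ref{def:run} is a stronger requirement, under which the regret is robust. We show that the last policy can fail even then.

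\section{Loss after Finitely Many Iterations}\label{sec:finite}

In the proof of Lemma~\ref{lem:moves}, each move takes a small fraction of the time spent on the previous one. The length of the run is thus exponential in the number of moves. We now show that this slowness is unavoidable.

\subsection{Analysis}

Define $R_k=\gamma\|(v_*-v_k)_+\|+\|D(\pi_*\|\pi_k)\|$.

\begin{theorem}[Last-policy bound]\label{th:log}
For every $\Omega$, both types, every $m$, every run and all $0\leq k<K$,
\[
\|l_K\|\leq B+\kappa\ln(K-k)+\frac{R_k}{(1-\gamma)(K-k)}.
\]
\end{theorem}

With $k=0$, the bound is $B+\kappa\ln K+\frac{R_0}{(1-\gamma)K}$. Once the last term is small, a loss $\ell\gg B$ requires roughly $\exp(\ell/\kappa)$ iterations or more. The numerical example above would therefore not be observed in an experiment. At a realistic $K$, the cost of keeping the last policy is a logarithmic factor. This cost cannot be reduced in general.

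\begin{theorem}[The coefficient is sharp]\label{th:sharp}
Let $\epsilon=0$, and fix $\gamma$, $m$, the type and $\chi\in(0,1)$. There is $K_0$ with the following property. For all $K\geq K_0$ and all $\epsilon'>0$ with $\kappa\ln K\leq1$, there is an MDP on which, in the KL case and for every small enough $\lambda$, some run from $v_0=0$ and the uniform policy satisfies
\[
\|l_K\|\geq\chi\,\kappa\ln K.
\]
\end{theorem}

Unlike $B$, the coefficient $\kappa$ depends on the depth of evaluation. For $m=1$ it equals $\zeta/(1-\gamma)$. For $m\geq2$ it is equivalent to $(1-\frac1m)\zeta/(1-\gamma)^2$ as $\gamma\to1$. A second evaluation step thus makes the worst-case degradation quadratic in the horizon instead of linear.

\subsection{Stable schemes}

The mechanism of Sec.~\ref{sec:asym} has two ingredients: good actions can fall arbitrarily far behind, and unlikely actions can receive large bonuses. Removing either one is enough. For the first, we optimize $k$ in Thm.~\ref{th:log}.

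\begin{cor}\label{cor:bounded}
Assume that $\zeta>0$ and that $\|D(\pi_*\|\pi_k)\|\leq\bar D$ along a run. Then
\[
\limsup_{K\to\infty}\|l_K\|\leq B+\kappa+\kappa\ln\left(1+\frac C\kappa\right)
\quad\text{with }C=\frac{\bar D+\kappa}{1-\gamma}+\frac1{(1-\gamma)^2}.
\]
Consequently, let $\gamma A\geq1$ and $\Omega(\pi)=\sum_a\phi(\pi(a))$, with $\phi$ convex and continuous on $[0,1]$ and continuously differentiable on $(0,1]$. Then $\Lambda\to0$ as $(\epsilon,\epsilon')\to0$ if and only if $\phi'(0^+)>-\infty$.
\end{cor}

The quadratic regularizer $\frac12\sum_a\pi(a)^2$ thus has $\Lambda=O(\zeta\ln\frac1\zeta)$. The corollary also applies in the KL case if all probabilities are kept above some $p_{\min}$, with $\bar D=\lambda\ln(1/p_{\min})$. The cost of enforcing this floor must then be counted in $\epsilon'$.

For the second ingredient, we bound the bonus of every action instead of its mean.

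\begin{theorem}[Two-sided greedy errors]\label{th:two}
If $\spn(\xi_k(s,\cdot))\leq\epsilon'$ for all $k$ and $s$, then for both types and every $m$,
\[
\|l_K\|\leq B+\frac{R_0}{(1-\gamma)K}.
\]
\end{theorem}

For a steep regularizer, exact greedy steps satisfy this assumption with $\epsilon'=0$. When $\gamma A\geq1$ and $\epsilon$ is small, $\Lambda$ is therefore discontinuous. It is at most $2\gamma\epsilon/(1-\gamma)^2$ for $\epsilon'=0$, and equals $1/(1-\gamma)$ for every $\epsilon'>0$.

\subsection{Related works}\label{sec:rel2}

\citet{geist} left open the rate of the loss without errors. For type~2, the rate $O(1/K)$ was obtained for $m=\infty$ by \citet{agarwal}, \citet{lan} and \citet{xiao}, and for finite $m$ by \citet{liu}. Thm.~\ref{th:log} gives this rate for both types when $\zeta=0$.

With errors, last-policy bounds are known for growing step sizes, that is, for a vanishing penalty~\citep{xiao,johnson,liu}, and with an additional regularizer~\citep{lan,zhan}. With a constant KL penalty, \citet{dpp} and \citet{vieillard} treat type~1 with $m=1$ and exact greedy steps. In that case the bound of \citet{vieillard} is better than Thm.~\ref{th:two}, since it averages the errors and is linear in the horizon. They mention exact greediness as a limitation of their analysis. Thm.~\ref{th:exact} shows that it cannot be replaced by the tolerance of Def.~\ref{def:run}. \citet{sherman} use a state-averaged version of this tolerance, with general policy classes and forced exploration, and obtain error terms that grow polynomially in $K$.

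The last step of the proof of Thm.~\ref{th:log} is the comparison of suffix averages of \citet{shamir}. For subgradient descent, the resulting logarithm is necessary~\citep{harvey}. The work specific to MD-MPI is to control these averages with the right constant (Lemma~\ref{lem:suffix}). The chains used for Thm.~\ref{th:sharp} adapt the examples of \citet{bt} and \citet{lesner}.

\section{Conclusion}

A Bregman penalty preserves the average performance of approximate dynamic programming, but not always the performance of its last policy. With the KL divergence, the guarantee disappears at $\gamma A=1$, and the worst-case loss grows as $\kappa\ln K$. This gives a reason to prefer a bounded divergence, to keep probabilities away from zero, or to fit the logits of unlikely actions accurately.

These results concern adversarial errors in supremum norm. We have not determined $\Lambda$ exactly for type~1 when $\gamma A<1$, nor whether the logarithm in Cor.~\ref{cor:bounded} is needed. Thm.~\ref{th:sharp} uses a weak penalty and an MDP that grows with $K$, so the best coefficient for a given $\lambda$ may be smaller than $\kappa$.

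\appendix

\section{Preliminary bounds}

We write $\theta_k=\nabla\Omega(\pi_k)$ and $w_k=U_kv_{k-1}$, and we use the constants
\[
u=\frac{\epsilon}{1-\gamma^m},\qquad
\beta=\frac{(1+\gamma)\epsilon+\epsilon'}{1-\gamma^m},\qquad
\alpha=\epsilon+\frac{\gamma-\gamma^m}{1-\gamma}\beta,\qquad
x=\frac{\alpha+\epsilon'}{1-\gamma}+u.
\]
Since $\alpha+\beta=\frac{2\epsilon+\epsilon'}{1-\gamma}$ and $\beta-(1-\gamma)u=\frac{\zeta}{1-\gamma^m}$, we have
\begin{equation}\label{eq:const}
B=\frac{\epsilon'+\gamma\alpha+\gamma\beta}{1-\gamma},\qquad
\kappa=\epsilon'+\gamma x\leq B,\qquad
\eta=\epsilon'+2\gamma u.
\end{equation}
The following estimates are in the style of \citet{ampi} and \citet{geist}.

\begin{lemma}\label{lem:basic}
For both types, every run has the following properties.
\begin{enumerate}[(i)]
\item $v_k-T_{\pi_k}v_k\leq\beta-\epsilon'$ and $v_k-w_{k+1}\leq\beta$.
\item For $k\geq1$ and $1\leq i\leq m$, $v_k\geq(U_k)^iv_{k-1}-\alpha$. Moreover, $v_{\pi_k}\geq w_k-\frac{\gamma\beta}{1-\gamma}$.
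\item $-\frac{\alpha+\epsilon'}{1-\gamma}-\gamma^k\|v_0\|\leq v_k\leq v_*+u$.
\item For $k\leq t\leq K$, $\sum_{j=k+1}^t(v_*-w_j)\leq\frac{(K-k)(\epsilon'+\gamma\alpha)+R_k}{1-\gamma}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Prop.~\ref{prop:key} with $\pi=\pi_k$ gives $w_{k+1}\geq T_{\pi_k}v_k-\epsilon'$, so the first inequality implies the second. The first holds for $k=0$. For $k\geq1$, by induction,
\[
v_k-T_{\pi_k}v_k\leq v_k-U_kv_k=(\gamma P_{\pi_k})^m(v_{k-1}-w_k)+(I-\gamma P_{\pi_k})\epsilon_k\leq\gamma^m\beta+(1+\gamma)\epsilon=\beta-\epsilon'.
\]

(ii) For $i\leq j\leq\infty$,
\[
(U_k)^iv_{k-1}-(U_k)^jv_{k-1}=\sum_{t=i}^{j-1}(\gamma P_{\pi_k})^t(v_{k-1}-w_k)\leq\frac{\gamma^i-\gamma^j}{1-\gamma}\beta.
\]
Take $j=m$ for the first claim. For the second, take $i=1$ and $j=\infty$, and note that the fixed point of $U_k$ is at most $v_{\pi_k}$.

(iii) We have $v_0\leq v_{\pi_0}\leq v_*$, and the upper bound propagates because $\gamma^mu+\epsilon=u$. The lower bound follows from $r\geq0$ and $v_{k+1}\geq w_{k+1}-\alpha\geq T_{\pi_k}v_k-\epsilon'-\alpha$.

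(iv) Call $M_t$ the sum, and let $M\geq0$ be its maximum over states and over $t\in[k,K]$. Prop.~\ref{prop:key} gives
\[
v_*-w_{j+1}\leq\gamma P_{\pi_*}(v_*-v_j)+\epsilon'+D(\pi_*\|\pi_j)-D(\pi_*\|\pi_{j+1}).
\]
Sum over $k\leq j<t$, using $v_j\geq w_j-\alpha$ for $j>k$. This yields $M_t\leq\gamma P_{\pi_*}M_{t-1}+(K-k)(\epsilon'+\gamma\alpha)+R_k$ for $t>k$. Hence $(1-\gamma)M\leq(K-k)(\epsilon'+\gamma\alpha)+R_k$.
\end{proof}

\section{Proofs of section~\ref{sec:asym}}

We first show that a run can follow any sequence of moves.

\begin{proof}[Proof of Lemma~\ref{lem:moves}]
By steepness, any choice of $\xi_{k+1}$ defines a policy $\pi_{k+1}=\nabla\Omega^*(\theta_k+q_k+\xi_{k+1})$. We only use vectors $\xi_{k+1}$ that vanish outside one pair $(s,a')$, where they equal a nonnegative bonus. The greedy error is then this bonus times $\pi_{k+1}(a'|s)$. We use three facts.
\begin{enumerate}[(a)]
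\item $\pi_k(a|s)\,(\max_b\theta_k(s,b)-\theta_k(s,a))\leq\max\Omega-\min\Omega$. To see this, compare $\pi_k$ with the best vertex in the definition of $\Omega^*(\theta_k)$.
\item $D(\pi_{k+1}\|\pi_k)\leq\langle\theta_{k+1}-\theta_k,\pi_{k+1}-\pi_k\rangle$, since the right-hand side is the symmetrized divergence.
\item By Lemma~\ref{lem:basic}(iii), there is $C$ such that $\|q_k\|\leq C$ along every finite run from the given initialization.
\end{enumerate}

Fix a finite run. Say that a deterministic policy $\sigma$ can be \emph{locked} if there are positive constants $c_1,c_2,c_3$ such that, for every large $n$, this run has an extension of total length at most $c_3n$ that ends with
\begin{equation}\label{eq:lock}
c_1n\leq\theta(s,\sigma(s))-\theta(s,b)\leq c_2n
\end{equation}
for all $s$ of positive level and all $b\neq\sigma(s)$.

\emph{The policy $\pi_*$ can be locked.} Continue without errors. At level $0$ the policy is constant and $v_k\to v_*$. Proceed by induction on the level. If $v_k\to v_*$ below level $i$, then $q_k\to q_*$ at level $i$, so there
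\[
\tfrac1k\big(\theta_k(s,\pi_*(s))-\theta_k(s,b)\big)\to v_*(s)-q_*(s,b)>0\quad\text{for }b\neq\pi_*(s).
\]
By (a)--(c), $\pi_k\to\pi_*$ and $D(\pi_{k+1}\|\pi_k)\to0$ at level $i$. Thus $U_k\to T_{\pi_*}$ on the levels up to $i$, and $v_k\to v_*$ there by contraction. Stopping at iteration $n$ gives~\eqref{eq:lock}, with constants that depend only on the MDP.

\emph{A move preserves the property.} Suppose that $\sigma$ is locked, and consider a move from $a$ to $a'$ at $s$, with vector $e$. Let $\epsilon''=0$ if the move is strict and $\epsilon''=\epsilon'$ otherwise. Define $\delta>0$ by
\[
2\delta=q^e_\sigma(s,a')-q^e_\sigma(s,a)+\epsilon''.
\]
Let $h=\lfloor c_1n/(12C+\delta)\rfloor$ and $\varphi_k=\theta_k(s,a')-\theta_k(s,a)$. We add $3h$ iterations, each with evaluation error $e$ and a bonus at $(s,a')$. Every difference in~\eqref{eq:lock} that does not involve $(s,a')$ changes by at most $6Ch\leq c_1n/2$.

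During the first $h$ iterations, choose the bonus so that $\varphi_k$ increases by equal amounts and ends at $-\delta h$. It starts in $[-c_2n,-c_1n]$, so this amount is at least $2C$ and is bounded as $n\to\infty$. The bonus is therefore nonnegative and bounded. Since $\varphi_k\leq-\delta h$, fact (a) shows that the greedy error is $O(1/n)$, which is at most $\epsilon'$ for large $n$.

During the next $2h$ iterations, use the bonus $\epsilon''$, whose greedy error is at most $\epsilon'$. On the levels below $s$, facts (a)--(c) show that the coefficients of $U_k$ are within $O(1/n)$ of those of $T_\sigma$ during all $3h$ iterations. On these levels we get
\[
\|v_{k+1}-v_\sigma^e\|\leq\gamma^m\|v_k-v^e_\sigma\|+O(1/n).
\]
Thus $q_k(s,\cdot)=q_\sigma^e(s,\cdot)+o(1)$, uniformly over the last $2h$ iterations. For large $n$, each of them increases $\varphi_k$ by at least $\delta$, and by at most $2C+\epsilon'$. At the end $\delta h\leq\varphi_k=O(n)$, so the new policy satisfies~\eqref{eq:lock} with new constants.

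\emph{Conclusion.} By induction, the final policy $\sigma$ can be locked. By (a), any finite run can then be extended until $v_{\pi_k}$ is as close to $v_\sigma$ as we wish. Repeating this with increasing accuracy gives the first claim.

If all moves are strict, greedy errors occur only during the first $h$ iterations of a move. In the KL case they are $O(\exp(-\delta h/\lambda))$, and they occur at iterations $k=O(h)$. The constants here do not depend on the finite run being extended, which only affects how large $n$ must be. A single $\nu>0$ therefore works for all repetitions.
\end{proof}

Next we construct the MDPs.

\begin{proof}[Proof of Theorem~\ref{th:exact}(ii) and of Theorem~\ref{th:size}(i)--(ii)]
Given $\eta_0>0$, let $L_0=0$ and
\[
c_i=\min\left\{\eta_0+\gamma L_{i-1},\frac1{A-1}\right\},\qquad L_i=(A-1)c_i+\gamma L_{i-1}.
\]
Both sequences are nondecreasing, and $L_i$ converges to the least fixed point of its recursion:
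\begin{equation}\label{eq:limL}
L_i\to\min\left\{\frac1{1-\gamma},\frac{(A-1)\eta_0}{(1-\gamma A)_+}\right\}.
\end{equation}
We use layered MDPs with actions $0,\dots,A-1$. The reward is $1$ at level $0$, and action $a$ has reward $1-ac_i$ at level $i\geq1$. Action $0$ is optimal, and always playing $A-1$ from level $i$ has loss $L_i$.

Call a change from $a=\sigma(s)$ to $a'$ \emph{cheap} if $q_\sigma(s,a')\geq q_\sigma(s,a)-\eta_0$. At level $i$, the change from $a$ to $a+1$ is cheap when the successor under $a$ has loss $L_{i-1}$ and the successor under $a+1$ has loss $0$. Indeed, $c_i-\gamma L_{i-1}\leq\eta_0$.

\emph{The tree.} Take the complete $A$-ary tree of height $N$, and $\eta_0<\eta$. Every cheap change is a move. To see this, let $e=\epsilon$ on the subtree reached by $a'$ and $e=-\epsilon$ elsewhere. Then $v_\sigma^e-v_\sigma$ equals $u$ on that subtree and $-u$ on the subtree reached by $a$. The difference in Def.~\ref{def:move} is at least $2\gamma u-\eta_0>-\epsilon'$.

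Consider a state of level $i$ whose subtree plays $0$ everywhere. By induction on $i$, cheap changes inside this subtree can give it the loss $L_i$. For $a=0,\dots,A-1$ in turn, we give child $a$ the loss $L_{i-1}$, and then change to action $a+1$ if $a<A-1$. Lemma~\ref{lem:moves} now yields $\Lambda\geq L_N$. Letting $N\to\infty$ and $\eta_0\to\eta$ in~\eqref{eq:limL} proves Thm.~\ref{th:exact}(ii).

\emph{The ladder.} Take the states $(i,j)$ with $0\leq i\leq N$ and $0\leq j<A$, where action $a$ leads from $(i,j)$ to $(i-1,a)$ for $i\geq1$. For a change from $a$ to $a'$, let $e$ equal $\epsilon$ at the successor under $a'$, $-\epsilon$ at the successor under $a$, and $0$ elsewhere. Then $v^e_\sigma-v_\sigma$ is at least $\epsilon$ at the first successor and at most $-\epsilon$ at the second. A cheap change is thus a move if $\eta_0<\zeta$, and a strict move if $\eta_0<2\gamma\epsilon$.

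Let $\sigma_{i,j}$ be the policy on the levels up to $i$ that plays $A-1$ at $(i,j)$ and at each $(i',A-1)$ with $i'<i$, and plays $0$ elsewhere. Under it, $(i,j)$ has loss $L_i$ and the other states of level $i$ have loss $0$. By induction on $i$, it can be reached from any deterministic policy by cheap changes on the levels $1,\dots,i$ (actions at level $0$ are irrelevant). First reset these levels to action $0$, from the bottom up; each such change is an improvement. Then, for $a=0,\dots,A-1$ in turn, reach $\sigma_{i-1,a}$, and change the action of $(i,j)$ to $a+1$ if $a<A-1$. By Lemma~\ref{lem:moves}, some run has $\limsup_k\|l_k\|\geq L_N$.

As long as $c_{i+1}<\frac1{A-1}$, we have $c_1=\eta_0$ and $c_{i+1}=\gamma Ac_i+(1-\gamma)\eta_0\geq\gamma Ac_i$. Hence $c_i=\frac1{A-1}$ for all $i>i_0=\lceil\ln(1/\eta_0)/\ln(\gamma A)\rceil$. With $N=i_0+t$, we get $L_N\geq\frac{1-\gamma^t}{1-\gamma}$. Taking $\eta_0=\zeta/2$ proves Thm.~\ref{th:size}(i), and taking $\eta_0=\gamma\epsilon$ proves Thm.~\ref{th:size}(ii).
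\end{proof}

For the upper bounds, define the gaps $g(s,a)=v_*(s)-q_*(s,a)$ and let $W_k=\max_s\spn(q_k(s,\cdot)-q_*(s,\cdot))$. In each state, sort the actions by increasing gap. A \emph{cut} separates the first $i$ actions, called good, from the others, called bad, for some $1\leq i<A$. Its width $d$ is the smallest bad gap minus the largest good gap. Write $p_k$ for the probability of its bad actions under $\pi_k$. Summation by parts gives
\begin{equation}\label{eq:cuts}
\langle\pi_k,g\rangle(s)=\sum_{\text{cuts at }s}d\,p_k.
\end{equation}

\begin{lemma}\label{lem:cut}
In the KL case, with $\logit p=\ln\frac p{1-p}$, every cut satisfies
\[
\lambda(\logit p_{k+1}-\logit p_k)\leq\frac{\epsilon'}{p_{k+1}}+W_k-d.
\]
\end{lemma}

\begin{proof}
Normalize $\xi=\xi_{k+1}(s,\cdot)$ to have minimum zero. Since $\pi_k\propto\pi_{k+1}\exp(-(q_k+\xi)/\lambda)$,
\[
\frac{p_k}{1-p_k}=\frac{p_{k+1}}{1-p_{k+1}}\cdot
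\frac{\E_{\pi_{k+1}}[\exp(-(q_k+\xi)/\lambda)\mid\text{bad}]}{\E_{\pi_{k+1}}[\exp(-(q_k+\xi)/\lambda)\mid\text{good}]}.
\]
We have $\E_{\pi_{k+1}}[\xi\mid\text{bad}]\leq\epsilon'/p_{k+1}$. By Jensen's inequality, the numerator is at least $\exp(-(\max_{\text{bad}}q_k+\epsilon'/p_{k+1})/\lambda)$. Since $\xi\geq0$, the denominator is at most $\exp(-\min_{\text{good}}q_k/\lambda)$. Finally, $\min_{\text{good}}q_k-\max_{\text{bad}}q_k\geq d-W_k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:exact}(i) and (iii)]
Only the upper bounds remain. Let $W=\limsup_kW_k$, which is finite by Lemma~\ref{lem:basic}(iii), and let $y=\epsilon'+W$.

We claim that every cut has $\limsup_kd\,p_k\leq y$. This is clear if $d\leq W$. Otherwise, take $\bar p>\epsilon'/(d-W)$. By Lemma~\ref{lem:cut}, for large $k$, the logit decreases by at least a fixed positive amount whenever $p_{k+1}>\bar p$. The sequence $(p_k)$ therefore eventually enters $[0,\bar p]$ and stays there. Hence $\limsup_k(d-W)p_k\leq\epsilon'$, and the claim follows. By~\eqref{eq:cuts},
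\[
G:=\limsup_k\|\langle\pi_k,g\rangle\|\leq(A-1)y.
\]

Let $G'=\limsup_k\|v_*-U_kv_*\|$. For type~2, $G'=G$. For type~1, Prop.~\ref{prop:key} with $\pi=\pi_k$ gives
\[
D(\pi_{k+1}\|\pi_k)\leq\langle\pi_{k+1}-\pi_k,q_k\rangle+\epsilon'\leq\langle\pi_k-\pi_{k+1},g\rangle+W_k+\epsilon'.
\]
As $v_*-U_{k+1}v_*=\langle\pi_{k+1},g\rangle+D(\pi_{k+1}\|\pi_k)$, we get $G'\leq G+y$. So $G'\leq A'y$, where $A'=A-1$ for type~2 and $A'=A$ for type~1. Next,
\begin{equation}\label{eq:vrec}
v_*-v_k=\sum_{i=0}^{m-1}(\gamma P_{\pi_k})^i(v_*-U_kv_*)+(\gamma P_{\pi_k})^m(v_*-v_{k-1})-\epsilon_k.
\end{equation}
This gives $\limsup_k\max(v_*-v_k)\leq\frac{G'}{1-\gamma}+u$. Since $v_*-v_k\geq-u$, we obtain $W\leq\gamma(\frac{G'}{1-\gamma}+2u)$, and therefore
\[
y\leq\eta+\frac{\gamma A'}{1-\gamma}\,y.
\]
If $\gamma(A'+1)<1$, then $y\leq\frac{(1-\gamma)\eta}{1-\gamma(A'+1)}$. Finally, $l_k=(I-\gamma P_{\pi_k})^{-1}\langle\pi_k,g\rangle$, so
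\[
\limsup_k\|l_k\|\leq\frac{G}{1-\gamma}\leq\frac{(A-1)\eta}{1-\gamma(A'+1)}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:size}(iii)]
Let $Q=\frac{2A}{1-\gamma}$. There are $S(A-1)$ cuts. Hence, for some $\tau=2SxQ^j$ with $0\leq j\leq S(A-1)$, no width lies in $(\tau,Q\tau]$. Note that $\tau\geq2u$ and $\tau\geq2\epsilon'$. Consider the property
\begin{equation}\label{eq:inv}
d\,p_k\leq\tau\text{ for all cuts},\qquad v_*-v_k\leq\frac{(A-1)\tau}{1-\gamma}+u.
\end{equation}

It holds at some iteration. By Lemma~\ref{lem:basic}, the vectors $v_*-v_k+u$ are nonnegative, and their mean over $1\leq k\leq K$ is at most $x+O(1/K)$. Summing over states, we find $k\geq1$ such that $v_*-v_k+u\leq2Sx\leq\tau$. By~\eqref{eq:vrec}, $\langle\pi_k,g\rangle\leq v_*-v_k+u$. With~\eqref{eq:cuts}, this gives~\eqref{eq:inv}.

It is also preserved. If~\eqref{eq:inv} holds at $k$, then $W_k\leq\frac{(A-1)\tau}{1-\gamma}+2u\leq Q\tau/2$. Suppose that a cut has $d\,p_{k+1}>\tau$. Then $d>\tau$, so $d>Q\tau$. Both $W_k$ and $\epsilon'/p_{k+1}$ are then smaller than $d/2$. Lemma~\ref{lem:cut} gives $p_{k+1}<p_k$, a contradiction. Thus the first half of~\eqref{eq:inv} holds at $k+1$, and the second half follows from~\eqref{eq:cuts} and~\eqref{eq:vrec}.

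Consequently, $\limsup_k\|l_k\|\leq\frac{(A-1)\tau}{1-\gamma}\leq SxQ^{SA}$, and $x\leq B/\gamma$ by~\eqref{eq:const}.
\end{proof}

\section{Proofs of section~\ref{sec:finite}}

The main step is to show that later iterates are, on average, not much worse than the current one.

\begin{lemma}\label{lem:suffix}
For $1\leq k<K$, $\mean(w_{k+1},\dots,w_K)\geq w_k-\kappa$.
\end{lemma}

\begin{proof}
For $0\leq k\leq K$, define component-wise $f_k=\min_{k\leq t\leq K}\mean(v_k,\dots,v_t)$. Let $k<t\leq K$, and sum Prop.~\ref{prop:key} over the iterations $k,\dots,t-1$ with $\pi=\pi_k$. The divergences telescope and $D(\pi_k\|\pi_k)=0$, so
\begin{equation}\label{eq:restart}
\mean(w_{k+1},\dots,w_t)\geq T_{\pi_k}\mean(v_k,\dots,v_{t-1})-\epsilon'\geq T_{\pi_k}f_k-\epsilon'.
\end{equation}
Together with $v_j\geq w_j-\alpha$ and the definition of $f_k$, this gives, for $k<K$,
\begin{equation}\label{eq:f}
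f_{k+1}\geq T_{\pi_k}f_k-\alpha-\epsilon',\qquad f_k\geq\min(v_k,f_{k+1}).
\end{equation}

We show by induction that $f_{k+1}\geq v_k-x$ for $0\leq k<K$. Let $y=\|(v_0-f_1)_+\|$. By~\eqref{eq:f}, $f_0\geq v_0-y$. Since $T_{\pi_0}v_0\geq v_0$, it follows that $f_1\geq v_0-\gamma y-\alpha-\epsilon'$. Hence $y\leq\frac{\alpha+\epsilon'}{1-\gamma}\leq x$.

Now let $1\leq k<K$ and assume that $f_k\geq v_{k-1}-x$. Set $x_0=x$ and $x_{i+1}=\gamma x_i+\alpha+\epsilon'$. Suppose that $f_k\geq(U_k)^iv_{k-1}-x_i$ for some $i<m$, as is the case for $i=0$. The first inequality of~\eqref{eq:f} and $T_{\pi_k}\geq U_k$ give
\begin{equation}\label{eq:inner}
f_{k+1}\geq(U_k)^{i+1}v_{k-1}-x_{i+1}.
\end{equation}
Since $x_{i+1}\geq\alpha$, Lemma~\ref{lem:basic}(ii) gives the same lower bound for $v_k$. The second inequality of~\eqref{eq:f} then gives it for $f_k$. So~\eqref{eq:inner} holds for every $i<m$. Taking $i+1=m$, or the limit if $m=\infty$, we get $f_{k+1}\geq v_k-\epsilon-x_m$. As $x_m=\frac{\alpha+\epsilon'}{1-\gamma}+\gamma^mu=x-\epsilon$, the induction is complete.

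Inserting $f_k\geq v_{k-1}-x$ in~\eqref{eq:restart} gives $\mean(w_{k+1},\dots,w_K)\geq w_k-\gamma x-\epsilon'=w_k-\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:log}]
Let $\bar w_n=\mean(w_{K-n+1},\dots,w_K)$. By Lemma~\ref{lem:suffix}, for $1\leq n<K$,
\[
\bar w_{n+1}-\bar w_n=\frac{w_{K-n}-\bar w_n}{n+1}\leq\frac\kappa{n+1}.
\]
Hence $w_K=\bar w_1\geq\bar w_n-\kappa\ln n$ for $1\leq n\leq K$. With $n=K-k$, Lemma~\ref{lem:basic}(ii) and (iv) give
\[
l_K\leq v_*-\bar w_n+\kappa\ln n+\frac{\gamma\beta}{1-\gamma}
\leq\frac{\epsilon'+\gamma\alpha+\gamma\beta}{1-\gamma}+\kappa\ln n+\frac{R_k}{(1-\gamma)n}.
\]
The first term is $B$ by~\eqref{eq:const}.
\end{proof}

For Thm.~\ref{th:sharp}, we first describe sequences of policies that a weakly regularized run can imitate.

\begin{lemma}\label{lem:lift}
Let $\sigma_1,\dots,\sigma_K$ be deterministic policies, let $v_k=(T_{\sigma_k})^mv_{k-1}$, and let $0<\tau<\epsilon'$. Assume that
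\begin{equation}\label{eq:star}
\sum_{j=k}^{t-1}\big(q_j(s,a)-q_j(s,\sigma_{j+1}(s))-\tau\big)\leq0
\end{equation}
for all $s$, $a$ and $k<t\leq K$ such that $k=0$ or $\sigma_k(s)=a$. In the KL case, for both types and every small enough $\lambda$, there is a run with errors $(0,\epsilon')$ from $v_0$ and the uniform policy, such that $\pi_K\to\sigma_K$ as $\lambda\to0$.
\end{lemma}

\begin{proof}
We omit the state. Set $z_0=0$. For $1\leq t\leq K$, set $z_t(a)=0$ if $a$ is played at time $t$ or $t+1$. Otherwise, let $z_t(a)$ be the opposite of the sum~\eqref{eq:star}, where $k$ is the last time before $t$ at which $a$ was played, or $0$ if there is none. Then $z_t\geq0$, and
\begin{equation}\label{eq:z}
z_{t+1}(a)\leq z_t(a)+q_t(\sigma_{t+1})-q_t(a)+\tau.
\end{equation}
Indeed, for $a=\sigma_{t+1}$ this reads $0\leq\tau$. For another action, the right-hand side is the opposite of a sum~\eqref{eq:star}, and the left-hand side equals it or is zero.

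Fix $\delta>0$. Let $\theta_0=0$ and $\theta_t(a)=-z_t(a)+\delta\mathbf 1_{a=\sigma_t}$, and let $\pi_t\propto\exp(\theta_t/\lambda)$. As $\lambda\to0$, we have $\pi_t\to\sigma_t$ for $t\geq1$, and
\[
D(\pi_{t+1}\|\pi_t)=\Omega(\pi_{t+1})+\Omega^*(\theta_t)-\langle\pi_{t+1},\theta_t\rangle\to\max_a\theta_t(a)-\theta_t(\sigma_{t+1})\in[0,\delta].
\]
For either type, the values computed from these policies without evaluation error therefore have limits within $\delta/(1-\gamma)$ of the $v_t$. The greedy error of iteration $t+1$ at the given state tends to
\[
\max_a\big(q_t(a)-q_t(\sigma_{t+1})+z_{t+1}(a)-z_t(a)\big)+O(\delta).
\]
By~\eqref{eq:z}, this is at most $\tau+O(\delta)$, which is smaller than $\epsilon'$ for small $\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sharp}]
Let $\tau=\chi^{1/3}\epsilon'$ and $\kappa'=\chi^{2/3}\kappa$, and let $n=\lfloor(1-\gamma)^2K/2\rfloor$. We describe an MDP by nonnegative costs, the rewards being their opposites, and we start from $v_0=0$. All values $v_k$ and $q_k$ are then nonpositive. We construct policies that satisfy~\eqref{eq:star}.

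\emph{A chain.} A chain has states $y_0,\dots,y_n$. Action $0$ leads from $y_i$ to $y_{\max(i-1,0)}$ at no cost. Action $j\in\{1,\dots,n\}$ leads to $y_j$ at cost $c_j$, where $c_0=0$ and $c_{j+1}=\tau+\gamma c_j$. Each chain has a local time. At local times $j\leq0$, all its states play $0$. At local time $j\geq1$, the states $y_0,\dots,y_j$ play $j$ and the others play $0$.

After local time $j\geq0$, the states $y_0,\dots,y_j$ have a common value $V_j$. The state $y_{j+1}$ has value $V_j+c_j$, since it moves to $y_j$ for free. Thus $V_0=0$ and
\[
V_{j+1}=-\frac{1-\gamma^m}{1-\gamma}c_{j+1}+\gamma^m(V_j+c_j).
\]
Consider a state $y_i$ with $i\leq j+1$, at local time $j+1$. The played action has $q$-value $-c_{j+1}+\gamma(V_j+c_j)=\gamma V_j-\tau$. Every action played there earlier leads to $\{y_0,\dots,y_j\}$, so its $q$-value is at most $\gamma V_j$. The other states have only played $0$. In a chain, all terms of~\eqref{eq:star} are therefore nonpositive when $\sigma_k(s)=a$.

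Let $\kappa_j=\tau-\gamma V_{j-1}\geq\tau$. Since $c_j\to\frac\tau{1-\gamma}$, the recursion for $V_j$ gives
\[
\kappa_j\to\frac{\tau}{1-\gamma}\left(\frac1{1-\gamma}-\frac\gamma{1-\gamma^m}\right)=\chi^{1/3}\kappa>\kappa'.
\]
Choose $j_0$ such that $\mean(\kappa_1,\dots,\kappa_j)\geq\kappa'$ for all $j\geq j_0$, and let $n_0=\lceil j_0\kappa'/\tau\rceil$. These integers depend only on $\gamma$, $m$ and $\chi$.

\emph{The root.} The MDP consists of a root and $n+1$ chains. At the root, action $i\in\{0,\dots,n\}$ leads to the state $y_0$ of chain $i$, at cost
\[
\rho_i=\kappa'(H_{n+n_0}-H_{n+n_0-i}),
\]
where $H_j$ is the $j$-th harmonic number. We have $v_*=0$. Let $t_i=K-n+i$. The root plays $0$ up to time $t_0$, and plays $i$ at time $t_i$. At time $t$, the local time of chain $i$ is $t-t_i$. When action $i$ is played, its chain still has value $0$, so its $q$-value is $-\rho_i$.

For action $i$ and $k=t_i$, condition~\eqref{eq:star} at the root reads
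\begin{equation}\label{eq:root}
\sum_{j=1}^J(\rho_{i+j}-\rho_i)\leq\sum_{j=1}^J\kappa_j\qquad\text{for }1\leq J\leq n-i.
\end{equation}
If $J<j_0$, each term on the left is at most $j_0\kappa'/n_0\leq\tau$, so~\eqref{eq:root} holds. In general, with $N=n+n_0-i$, these terms are $\kappa'(H_N-H_{N-j})$. They increase with $j$, and $\sum_{j=1}^N(H_N-H_{N-j})=N$. The left-hand side of~\eqref{eq:root} is thus at most $J\kappa'$, which settles the case $J\geq j_0$. For action $0$ and $k<t_0$, the additional terms of~\eqref{eq:star} equal $-\tau$.

It remains to check~\eqref{eq:star} for $k=0$, in every state and for every action. The first $K-n$ terms are at most $-\tau$, since the played action has $q$-value $0$. Each later term is at most the opposite of the $q$-value of the played action. These bounds sum to at most $n\tau/(1-\gamma)^2$. In a chain, this holds because costs are at most $\tau/(1-\gamma)$. At the root, it follows from $\sum_{i=1}^n\rho_i\leq n\kappa'$. Since $n/(1-\gamma)^2\leq K-n$, condition~\eqref{eq:star} holds.

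\emph{Conclusion.} The loss of $\sigma_K$ at the root is at least $\rho_n=\kappa'(\ln K-O(1))$. This exceeds $\chi\kappa\ln K$ once $K\geq K_0(\gamma,m,\chi)$, and Lemma~\ref{lem:lift} provides the run. For $K\geq3$, all costs are at most $\kappa\ln K\leq1$. Adding $1$ to the rewards puts them in $[0,1]$, and only adds a constant to each $v_k$.
\end{proof}

We finish with the two stability results.

\begin{proof}[Proof of Corollary~\ref{cor:bounded}]
By Lemma~\ref{lem:basic}(iii) and~\eqref{eq:const},
\[
\limsup_kR_k\leq\bar D+\frac{\gamma(1+\alpha+\epsilon')}{1-\gamma}\leq(1-\gamma)C.
\]
Applying Thm.~\ref{th:log} with $K-k=\lceil C/\kappa\rceil$ gives the bound. If $\phi'(0^+)$ is finite, $D$ is bounded on $\Delta_\A\times\Delta_\A$, so $\Lambda=O(\zeta\ln\frac1\zeta)$. Otherwise $\Omega$ is steep, and Thm.~\ref{th:exact}(ii) applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:two}]
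As in \citet{vieillard}, we view $\pi_K$ as nearly greedy for the average $\bar v=\mean(v_0,\dots,v_{K-1})$. By assumption, $|\langle\xi_j,\pi-\pi'\rangle|\leq\epsilon'$ for all policies $\pi$ and $\pi'$. The three-point identity gives
\[
\langle\theta_K-\theta_0,\pi_*-\pi_K\rangle=D(\pi_*\|\pi_0)-D(\pi_*\|\pi_K)-D(\pi_K\|\pi_0)\leq D(\pi_*\|\pi_0).
\]
Since $\theta_K-\theta_0=\sum_{j<K}(q_j+\xi_{j+1})$, we get $K(T_{\pi_*}\bar v-T_{\pi_K}\bar v)\leq K\epsilon'+D(\pi_*\|\pi_0)$. Let $Z=K(\epsilon'+\gamma\alpha)+R_0$. By Lemma~\ref{lem:basic}(ii) and (iv),
\begin{equation}\label{eq:two1}
K(v_*-T_{\pi_K}\bar v)\leq\gamma P_{\pi_*}\sum_{j<K}(v_*-v_j)+K\epsilon'+D(\pi_*\|\pi_0)\leq\frac{\gamma Z}{1-\gamma}+Z=\frac Z{1-\gamma}.
\end{equation}

Next, $\pi_j=\nabla\Omega^*(\theta_j)$ and $\Omega^*$ is convex, so
\[
\sum_{j<K}\langle\pi_j,\theta_{j+1}-\theta_j\rangle\leq\Omega^*(\theta_K)-\Omega^*(\theta_0)\leq\langle\pi_K,\theta_K-\theta_0\rangle.
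\]
Hence $KT_{\pi_K}\bar v\geq\sum_{j<K}T_{\pi_j}v_j-K\epsilon'$, and Lemma~\ref{lem:basic}(i) gives $\bar v-T_{\pi_K}\bar v\leq\beta$. It follows that
\[
v_{\pi_K}=T_{\pi_K}\bar v-\sum_{i\geq1}(\gamma P_{\pi_K})^i(\bar v-T_{\pi_K}\bar v)\geq T_{\pi_K}\bar v-\frac{\gamma\beta}{1-\gamma}.
\]
Combining this with~\eqref{eq:two1} and~\eqref{eq:const} proves the theorem.
\end{proof}

\end{document}
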